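\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathbb{L}_\infty^0}
\newcommand{\eps}{\varepsilon}

\title{On guaranteed power of distance tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent keywords: Kolmogorov test, uniform consistency, Donsker class, Anderson inequality

\begin{abstract}
We test uniformity on $[0,1]^d$ against all alternatives at Kolmogorov distance at least $an^{-1/2}$. Let $\Delta(a)$ be the asymptotic excess of the smallest power over the level. For nondecreasing $\omega$, a test based on the supremum of the empirical process over a fixed countable Donsker class can satisfy $\Delta(a)\ge a^2\omega(a)$ for all small $a$ if and only if $\int_0^1\omega(a)\log^{2d-1}(1/a)\,da/a<\infty$. For distances dominated by the Kolmogorov distance, $\Delta(a)=O(a^3\log(1/a))$, and the exponent $3$ is sharp in this class. Among all tests, randomized ones included, the best order is $a^2$. For bounded classes obeying a uniform central limit theorem and absolutely continuous alternatives, we also find the threshold of uniform consistency in the test's own distance.
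\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations on $I=[0,1]^d$ with law $P$ and empirical measure $\hat P_n$. The hypothesis is
\[
\mathbb H_0:\ P=P_0,
\]
where $P_0$ is Lebesgue measure. For a signed measure $\mu$ put $T(\mu)=\sup_{x\in I}|\mu([0,x])|$, so that $T(\hat P_n-P_0)$ is the Kolmogorov statistic. For $0\le e_1<e_2\le1$ and $a>0$ the alternatives form the set
\[
\Upsilon_n(e_1,e_2,a)=\Bigl\{P:\ \sqrt n\sup_{x\in[e_1,e_2]^d}|(P-P_0)([0,x])|\ge a\Bigr\}.
\]

Ermakov \cite{er2} studied the case $d=1$. His Theorem 3.3 says that, for $0<e_1<e_2<1$ and every $a>0$, the smallest power of the Kolmogorov test on these sets stays above the level as $n\to\infty$. It imposes a compactness restriction on the alternatives (another version of the preprint asks only for continuous strictly increasing distribution functions), and it gives no estimate of the margin. By Massey's example \cite{massey}, the end points cannot be included. The quadratic tests of \cite{er1} behave differently: separation in the distance that generates the test is necessary and sufficient for uniform consistency.

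We determine how far these results can be improved when the Kolmogorov distance is replaced with another one. A \emph{distance test} rejects for large values of the supremum of the empirical process over a fixed countable Donsker class. Examples are the Kolmogorov, Kuiper, Cram\'er--von Mises and Anderson--Darling tests, and tests based on a fixed continuous positive definite kernel. There are two questions.

\medskip
\emph{i. How large a margin $\Delta(a)$ between power and level can be guaranteed on $\Upsilon_n(e_1,e_2,a)$?}
\medskip

We let first $n\to\infty$ and then $a\to0$. The answer depends on the class of tests.
\begin{itemize}
\item If the distance is at most a constant times $T$, then $\Delta(a)\le Ca^3\log(1/a)$. This covers the Kolmogorov test with any bounded weight. Some distance equivalent to $T$ attains $a^3$ up to a power of the logarithm (Theorem \ref{t2}).
\item For general distance tests there is an exact integral criterion (Theorem \ref{t1}, the main result). For example, the margin
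\[
a^2\,(\log(1/a))^{-2d}\,(\log\log(1/a))^{-b}
\]
can be guaranteed if and only if $b>1$.
\item Among all tests, randomized ones included, the best order is $a^2$ (Theorem \ref{t3}).
\end{itemize}
So for small $a$ the Kolmogorov test is beaten by a power of $a$ on alternatives defined by its own distance. The tests we construct need neither compactness nor removal of the boundary.

\medskip
\emph{ii. When is separation in the distance generating the test enough for uniform consistency?}
\medskip

We consider bounded classes obeying a uniform central limit theorem, and absolutely continuous alternatives. The threshold for $a$ is then the critical value times a constant $\rho\in[0,1]$ that depends only on the Banach space generated by the distance (Theorem \ref{t4}). It vanishes unless this space contains $c_0$. Massey's example is the case $\rho=1$.

The closest work on question \emph{i} concerns the curvature of the limiting power function at the hypothesis. Milbrodt and Strasser \cite{ms} studied it for the Kolmogorov test and Janssen \cite{j95} for general tests. Janssen \cite{j00} showed that any test has almost flat power on balls of alternatives outside a finite-dimensional subspace. These results describe the power direction by direction, whereas we need its infimum over a set defined by a sup-norm. Our upper bounds use the same curvature, which has finite trace for a distance test. The impossibility of the order $a^2$ is then a relative of Steinwart's theorem \cite{st} that no reproducing kernel Hilbert space carries the Brownian bridge.

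The logarithms have the same source as in the Hilbert space factorization of triangular matrices and of the system of boxes \cite{kp,mnt}. As in that theory, we use a trigonometric system for one bound and the Rademacher--Menshov dyadic decomposition for the other. Chi-squared statistics on several dyadic partitions were combined by Ingster \cite{ing}. As for question \emph{ii}, strictness of Anderson's inequality for one fixed shift is treated in \cite{lrz}. Spaces with $\rho=1$ are the almost square spaces of \cite{all}, and a quantitative version of that notion appears in \cite{osz}.

Section \ref{s2} contains the definitions. Sections \ref{s3} and \ref{s4} answer questions \emph{i} and \emph{ii}. All proofs are in the Appendix. The letters $C$ and $\kappa$ stand for positive constants that may change from line to line and never depend on $n$ or $a$. We write $\|h\|$ for the norm in $\mathbb L_2(P_0)$ and $\varphi$ for the standard normal density.

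\section{Main definitions}\label{s2}

\subsection{Guaranteed gain}

Let $K_n$ be tests whose type I error probabilities tend to $\alpha\in(0,1)$. Let $\beta(K_n,\Upsilon)$ be the supremum of the type II error probability over $P\in\Upsilon$. The \emph{guaranteed gain} is
\[
\Delta(a;e_1,e_2)=1-\alpha-\limsup_{n\to\infty}\beta(K_n,\Upsilon_n(e_1,e_2,a)),\qquad \Delta(a)=\Delta(a;0,1).
\]
Clearly $\Delta(a)\le\Delta(a;e_1,e_2)$. We prove upper bounds for the larger quantity and lower bounds for the smaller one. Following \cite{er2}, sets $\Upsilon_n$ are called \emph{$\alpha$-uniformly consistent} if $\limsup\beta(K_n,\Upsilon_n)<1-\alpha$.

\subsection{Distance tests}

Let $\mathcal F$ be a countable $P_0$-Donsker class of Borel functions. It does not depend on $n$, it may be unbounded, and at least one of its members is not a.e.\ constant. We call
\[
N(\mu)=\sup_{f\in\mathcal F}\Bigl|\int f\,d\mu\Bigr|
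\]
a \emph{distance}, and we also write $N$ for the norm of $\ell^\infty(\mathcal F)$. The \emph{distance test} rejects if $\sqrt n\,N(\hat P_n-P_0)>c_n$, where $c_n$ are any numbers giving asymptotic level $\alpha$.

Let $W$ be the isonormal process on $\mathbb L_2(P_0)$. Under the hypothesis the empirical process converges to $G(f)=W(f-\int f\,dP_0)$. Put $H(c)=\PP(N(G)\le c)$. This function is continuous and strictly increasing on $[0,\infty)$, see subsection \ref{facts}. Hence $c_n\to c_\alpha$, where $H(c_\alpha)=1-\alpha$.

Inequalities such as $N\le CT$ are understood on the space $\mathcal M$ of finite signed measures of total mass zero. The bounded Borel functions with zero integral form the space $\LL$, and we identify $h\in\LL$ with $h\,dP_0\in\mathcal M$.

\subsection{Dyadic seminorms}

Let $\BB$ be the space of bounded functions on $I$ with the supremum norm $T$. Distribution functions embed $\mathcal M$ in $\BB$, and there $G$ is the pinned Brownian sheet.

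The dyadic intervals of level $l$ are $[0,2^{-l}],(2^{-l},2\cdot2^{-l}],\ldots$\,. For $j\in\{0,1,\ldots\}^d$, the products of intervals of levels $j_1,\ldots,j_d$ form a partition $\mathcal D_j$ of $I$ into $m_j=2^{j_1+\dots+j_d}$ cells. Put $|j|=\max_l j_l$ and $q_j=\prod_l(1+j_l)^{-2}$. For $z\in\BB$ and a cell $R$, let $z(R)$ be the alternating sum over corners that recovers the mass of $R$ from a distribution function. Let $x^J$ be the upper corner of the cell of $\mathcal D_{(J,\ldots,J)}$ containing $x$. Define
\[
S_j(z)=\Bigl(\sum_{R\in\mathcal D_j}z(R)^2\Bigr)^{1/2},\quad M_j(z)=\max_{R\in\mathcal D_j}|z(R)|,\quad O_J(z)=\sup_x|z(x)-z(x^J)|.
\]
Let $R_+$ and $R_-$ be the cells $\{x_1\le1/2\}$ and $\{x_1>1/2\}$, and let $h_*=\pm1$ on $R_\pm$. Put $\xi(z)=z(R_+)-z(R_-)$ and $z'=z-\xi(z)h_*$. The distances we construct have the form
\begin{equation}\label{NU}
N_U(z)=|\xi(z)|+U(z')+\sum_{J\ge1}J^{-2}O_J(z'),
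\end{equation}
where $U$ is a seminorm.

\section{Alternatives separated in the Kolmogorov distance}\label{s3}

\begin{theorem}\label{t1}
Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing.

i. Suppose that, for some $\alpha$ and some $e_1<e_2$, a distance test satisfies $\Delta(a;e_1,e_2)\ge a^2\omega(a)$ for all small $a$. Then
\begin{equation}\label{int}
\int_0^1\omega(a)\log^{2d-1}(1/a)\,\frac{da}{a}<\infty .
\end{equation}

ii. If \eqref{int} holds, there is a distance, generated by a uniformly bounded class, such that for every $\alpha\in(0,1)$ we have $\Delta(a)\ge a^2\omega(a)$ for all $a<a_0(\alpha)$.
\end{theorem}

The distance in \emph{ii} is $N_U$ with
\begin{equation}\label{U1}
U=\Bigl(\sum_jp_jS_j^2\Bigr)^{1/2},\qquad p_j>0,\quad\sum_jp_j=1 .
\end{equation}
The weights $p_j$ are given in \eqref{pj}.

\begin{theorem}\label{t2}
i. Let $N\le C_0T$ be a distance. For every $\alpha$ and every $e_1<e_2$ there is $C$ such that $\Delta(a;e_1,e_2)\le Ca^3\log(1/a)$ for all small $a$.

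ii. The distance $N_U$ with
\begin{equation}\label{U2}
U=\sum_jq_j\bigl(m_j^{-1/2}S_j+M_j\bigr)
\end{equation}
satisfies $\kappa T\le N_U\le CT$. For every $\alpha$ it gives $\Delta(a)\ge a^3(\log(1/a))^{-5d-1}$ for all $a<a_0(\alpha)$.
\end{theorem}

We do not determine the best power of the logarithm in Theorem \ref{t2}. In both theorems, the upper bound for a given $a$ comes from one sequence of densities $1+n^{-1/2}h$, with $h$ bounded and independent of $n$. So the obstruction has nothing to do with the end points or with failure of contiguity.

\begin{theorem}\label{t3}
For any tests of asymptotic level $\alpha$ and any $e_1<e_2$, we have $\Delta(a;e_1,e_2)\le Ca^2$ for all small $a$. For every $\alpha$ there are randomized tests, not depending on $a$, with $\Delta(a)\ge\kappa a^2$ for all small $a$.
\end{theorem}

\section{Alternatives separated in the distance generating the test}\label{s4}

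Put $Z_n=\sqrt n(\hat P_n-P)$. In this section all alternatives are absolutely continuous, and we make the following assumption.

\medskip
\noindent\textbf{A.} The class $\mathcal F$ is uniformly bounded. The variables $N(Z_n)$ are bounded in probability, uniformly in $P$. Under any $P_n$ with $N(P_n-P_0)\to0$, the process $Z_n$ converges in law to $G$ in $\ell^\infty(\mathcal F)$.
\medskip

By fact (c) of subsection \ref{facts} and the continuous mapping theorem, A holds (for centered $\mathcal F$) if $N\le CT$ and $N(P_n-P_0)\to0$ implies $T(P_n-P_0)\to0$. This covers every distance equivalent to $T$, and the $\mathbb L_p$ distances between distribution functions.

Let $\XX$ be the closure of the image of $\LL$ in $\ell^\infty(\mathcal F)$. Call a sequence $u_k\in\XX$ \emph{hidden} if
\[
\limsup_{k\to\infty}N(x+u_k)\le1\quad\text{for every }x\in\XX\text{ with }N(x)\le1 .
\]
Let $\rho$ be the supremum of $\limsup N(u_k)$ over hidden sequences. Then $0\le\rho\le1$, and $\rho$ is an isometric invariant of $\XX$.

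\begin{theorem}\label{t4}
Assume A. The sets
\[
\{P\ll P_0:\ \sqrt n\,N(P-P_0)\ge a\}
\]
are $\alpha$-uniformly consistent for the distance test if $a>\rho c_\alpha$. They are not $\alpha$-uniformly consistent if $a<\rho c_\alpha$.
\end{theorem}

Thus every $a>0$ suffices if and only if $\rho=0$.

\begin{proposition}\label{p1}
i. If $\XX$ contains no isomorphic copy of $c_0$, then $\rho=0$. This applies to the $\mathbb L_p$ distances, $1\le p<\infty$.

ii. Let $d=1$, $1/2\le\lambda\le1$ and $N(z)=\max\{T(z),\lambda(\sup z-\inf z)\}$. Then $\rho=2(1-\lambda)$.
\end{proposition}

The family in \emph{ii} runs from the Kolmogorov distance ($\rho=1$) to the Kuiper distance ($\rho=0$). So every value of $\rho$ occurs among distances equivalent to $T$.

\section{Appendix}

\subsection{Known facts}\label{facts}

Let $Y$ be a centered Gaussian vector in a separable Banach space. For (a) and (b) see \cite{bog}, and for (c) see Sections 2.8.3 and 2.14.1 of \cite{vw}.

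(a) \emph{Anderson's inequality.} If $L\ge0$ is a bounded Borel function whose sets $\{L>t\}$ are convex and symmetric, then $\EE L(Y+su)$ is even in $s$ and nonincreasing in $|s|$, for every vector $u$.

(b) If $A_1,A_2,A_3$ are closed and $(A_1+A_2)/2\subset A_3$, then $\PP(Y\in A_3)^2\ge\PP(Y\in A_1)\PP(Y\in A_2)$. The support of $Y$ is the closure of its Cameron--Martin space.

By (b), $H$ is positive and log-concave on $(0,\infty)$, hence locally Lipschitz there. Since $G\ne0$, we have $H(0)=0$ and $H<1$. So $H$ is continuous and strictly increasing.

(c) We have $\sup_{n,P}\EE\,T(Z_n)<\infty$. If $T(P_n-P_0)\to0$, then under $P_n$ the process $Z_n$ converges in law to $G$ in $\BB$.

Convergence in law to a tight limit is uniform over functions with a common bound and a common Lipschitz constant (\cite{vw}, Section 1.12). So, if $T(P_n-P_0)\to0$, then for every continuous seminorm $s$ on $\BB$, all $u_n\in\BB$, $c_n\to c$ and $\delta>0$,
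\begin{equation}\label{transfer}
\PP(s(Z_n+u_n)\le c_n)\le\PP(s(G+u_n)\le c+\delta)+o(1).
\end{equation}

\subsection{Proof of the upper bounds in Theorems \ref{t1} and \ref{t2}}

Fix a distance $N$. Put $c=c_\alpha$ and $A=\{N(G)\le c\}$. For $h\in\LL$ define
\[
g(h)=H(c)-\PP(N(G+h)\le c),\qquad Q(h)=\EE\bigl[\mathbf 1_A(\|h\|^2-W(h)^2)\bigr].
\]
The class $\mathcal F\cup\{h\}$ is Donsker. By Le Cam's third lemma, the type II error probability at the density $1+n^{-1/2}h$ tends to $\EE[\mathbf 1_A\exp\{W(h)-\|h\|^2/2\}]$. By the Cameron--Martin formula this equals $\PP(N(G+h)\le c)$. Therefore
\begin{equation}\label{red}
\Delta(a;e_1,e_2)\le g(h)\quad\text{if}\quad\int_{[0,x]}h\,dP_0\ge a\ \text{ for some }x\in[e_1,e_2]^d .
\end{equation}

\begin{lemma}\label{l1}
The quadratic form $Q$ is nonnegative. If $0<\|h\|\le1/2$, then
\[
g(h)\le Q(h)+\exp\{-1/(8\|h\|^2)\}.
\]
\end{lemma}

\begin{proof}
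Write $h=\theta\psi$ with $\|\psi\|=1$ and $\theta>0$. Put $\zeta=W(\psi)$. The vector $Y=G-\zeta\psi$ is independent of $\zeta$. By (a), there is a measure $\nu$ on $[0,\infty]$ of mass at most one such that $\PP(N(Y+s\psi)\le c)=\nu([|s|,\infty])$ for almost all $s$. Since $\int_{-r}^r(1-s^2)\varphi(s)\,ds=2r\varphi(r)$, we get
\[
Q(h)=\theta^2\int_{[0,\infty)}2r\varphi(r)\,\nu(dr)\ge0,\qquad g(h)=\int_{[0,\infty)}D(r)\,\nu(dr),
\]
where
\[
D(r)=\PP(|\zeta|\le r)-\PP(|\zeta+\theta|\le r)=\int_0^\theta(\varphi(r-s)-\varphi(r+s))\,ds .
\]
If $r\theta\le1$, then $D(r)\le2\varphi(r)\int_0^\theta\sinh(rs)\,ds\le2r\varphi(r)\theta^2$. If $r\theta>1$ and $\theta\le1/2$, then $r-\theta\ge1/(2\theta)$, so $D(r)\le\exp\{-1/(8\theta^2)\}$.
\end{proof}

\begin{lemma}\label{l2}
Let $\psi_1,\ldots,\psi_m\in\LL$ be orthonormal and let $\Pi=\sum_iW(\psi_i)\psi_i$. Then $\sum_iQ(\psi_i)\le C$, where $C$ depends only on $N$ and $\alpha$. Moreover, for all $t,M>0$,
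\begin{equation}\label{tr}
t\sum_iQ(\psi_i)\le H(c)-H(c-tM)+\PP(N(\Pi)>M)+3mt^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $p(t)=\PP(N(G+t\Pi)\le c)$. The vectors $\Pi$ and $G-\Pi$ are independent. Hence $p(t)=\int f(y)\pi_{1+t}(y)\,dy$, where $\pi_\sigma$ is the centered normal density on $\mathbb R^m$ with covariance $\sigma^2\,\mathrm{Id}$, and $f(y)=\PP(N(G-\Pi+\sum y_i\psi_i)\le c)$. With $v=|y|^2/\sigma^2$,
\[
\partial_\sigma\pi_\sigma=\sigma^{-1}(v-m)\pi_\sigma,\qquad\partial_\sigma^2\pi_\sigma=\sigma^{-2}\bigl((v-m)^2+m-3v\bigr)\pi_\sigma .
\]
So $p'(0)=-\sum_iQ(\psi_i)$, and $|p''(t)|\le6m$ for $t\ge0$.

The vector $(1+t)G$ has the law of $G+t\Pi$ plus an independent copy of $(2t+t^2)^{1/2}(G-\Pi)$. By (a), $p(t)\ge H(c/(1+t))$. Since $p(0)=H(c)$ and $H$ is Lipschitz near $c$, this gives $-p'(0)\le C$.

Finally, $p(t)\ge H(c-tM)-\PP(N(\Pi)>M)$ by the triangle inequality. Taylor's formula now gives \eqref{tr}.
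\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, i]
For $k\in\{1,2,\ldots\}^d$ put $\langle k\rangle=k_1\cdots k_d$. Let $\psi_{k,\eps}$, $\eps\in\{0,1\}^d$, be the product over $l$ of $\sqrt2\cos2\pi k_lx_l$ (if $\eps_l=0$) or $\sqrt2\sin2\pi k_lx_l$ (if $\eps_l=1$). These functions are orthonormal and have zero integral. By Lemmas \ref{l1} and \ref{l2}, the numbers
\[
\tau_k=\langle k\rangle^{-2}+\sum_\eps Q(\psi_{k,\eps})
\]
are positive and summable. The blocks $\Gamma_m=\{k:2^{2^m}\le k_l<2^{2^{m+1}}\text{ for all }l\}$ are disjoint. Put
\[
\sigma_m=\sum_{k\in\Gamma_m}\tau_k,\qquad\Lambda_m=\sum_{k\in\Gamma_m}\langle k\rangle^{-2}\tau_k^{-1}.
\]
Then $\sum\sigma_m<\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sigma_m\Lambda_m\ge\Bigl(\sum_{k\in\Gamma_m}\langle k\rangle^{-1}\Bigr)^2\ge(2^m\log2)^{2d}.
\end{equation}

Fix $m$ and put $\lambda_k=(\Lambda_m\langle k\rangle\tau_k)^{-1}$ for $k\in\Gamma_m$. Then $\sum\lambda_k/\langle k\rangle=1$ and $\sum\lambda_k^2\tau_k=1/\Lambda_m$. For $t\in I$ define
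\[
h_t(x)=\sum_{k\in\Gamma_m}\lambda_k\prod_{l=1}^d2\sin2\pi k_l(t_l-x_l)=\sum_{k\in\Gamma_m}\sum_\eps\pm\lambda_k\psi_{k,\mathbf 1-\eps}(t)\psi_{k,\eps}(x).
\]
Orthonormality in the variable $t$ gives
\begin{equation}\label{av}
\int_IQ(h_t)\,dt\le\sum_{k\in\Gamma_m}\lambda_k^2\tau_k=1/\Lambda_m .
\end{equation}
On the other hand,
\[
v(t):=\int_{[0,t]}h_t\,dP_0=\sum_{k\in\Gamma_m}\frac{\lambda_k}{\langle k\rangle}\prod_{l=1}^d\frac{1-\cos2\pi k_lt_l}{\pi}\in[0,1].
\]
The integrals $\int_{e_1}^{e_2}(1-\cos2\pi is)\,ds$, $i=1,2,\ldots$, are positive and tend to $e_2-e_1$. So the integral of $v$ over $[e_1,e_2]^d$ is at least $2\kappa_0$, where $\kappa_0>0$ does not depend on $m$. Hence $v\ge\kappa_0$ on a subset of this cube of measure at least $\kappa_0$. By \eqref{av} and $Q\ge0$, this subset contains a point $t$ with $Q(h_t)\le1/(\kappa_0\Lambda_m)$.

Put $a_m=2^{-d2^{m+2}}$ and $h=a_mh_t/\kappa_0$. Since $\sum\lambda_k\le\max_{\Gamma_m}\langle k\rangle\le a_m^{-1/2}$, we have $\|h\|^2\le Ca_m$. By \eqref{red}, Lemma \ref{l1} and \eqref{cs}, for large $m$,
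\[
a_m^2\omega(a_m)\le g(h)\le Ca_m^2\sigma_m4^{-dm}+\exp\{-\kappa/a_m\}.
\]
Thus $\sum_m4^{dm}\omega(a_m)<\infty$. The interval $[a_{m+1},a_m]$ contributes at most $C4^{dm}\omega(a_m)$ to the integral in \eqref{int}, so the integral is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}, i]
Divide $[e_1,e_2]$ into $m$ intervals of length $w=(e_2-e_1)/m$. Let $\psi_i(x)$ equal $w^{-1/2}$ if $x_1$ is in the left half of the $i$th interval, $-w^{-1/2}$ if it is in the right half, and $0$ otherwise. The distribution functions of the $\psi_i$ are nonzero on disjoint sets and are bounded by $\sqrt w/2$. Hence
\[
N(\Pi)\le\tfrac12C_0m^{-1/2}\max_i|W(\psi_i)| .
\]
For $M=2C_0(m^{-1}\log m)^{1/2}$ we get $\PP(N(\Pi)>M)\le m^{-7}$. With $t=m^{-2}$ and $m$ large, \eqref{tr} gives $\sum_iQ(\psi_i)\le C(m^{-1}\log m)^{1/2}$. So $Q(\psi_i)\le Cm^{-3/2}(\log m)^{1/2}$ for some $i$.

The function $h=C_1a\sqrt m\,\psi_i$, with $C_1=2e_2^{1-d}(e_2-e_1)^{-1/2}$, satisfies the condition in \eqref{red}. Let $m$ be the integer part of $(32C_1^2a^2\log(1/a))^{-1}$. By Lemma \ref{l1}, for small $a$,
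\[
g(h)\le Ca^2(m^{-1}\log m)^{1/2}+a^4\le Ca^3\log(1/a).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{t1} and \ref{t2}}

The variable $\xi(G)$ is standard normal and independent of $G'$. The next lemma uses this to show that each summand of a norm produces a gain, whatever the shift does to the other summands.

\begin{lemma}\label{l3}
Let $V$ and $s$ be continuous seminorms on $\BB$, and let $0<w\le1$ be such that $V-ws$ is a seminorm. Put $\tilde N(z)=|\xi(z)|+V(z')$. Suppose that $c\le\bar c$ and $\PP(\tilde N(G)\le c)\ge\beta_0>0$. For $u\in\BB$ put
\[
g(u)=\PP(\tilde N(G)\le c)-\PP(\tilde N(G+u)\le c).
\]
There is $\kappa>0$, depending only on $\bar c$ and $\beta_0$, with the following properties.

i. $g(u)\ge\kappa\min\{1,\xi(u)^2\}$.

ii. If $s(z)$ is the Euclidean norm of $Dz$ for a linear map $D:\BB\to\mathbb R^k$, and $\EE s(G')^2\le1$, then $g(u)\ge\kappa w\min\{1,s(u')^2\}$.

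iii. If $0<\eps\le1$ and $s(u')\ge3\eps$, then $g(u)\ge\kappa w\eps-2\PP(s(G')>\eps)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be standard normal. Put $\theta=\xi(u)$ and $\Psi_\theta(v)=\PP(|\zeta+\theta|\le c-v)$. Then $\PP(\tilde N(G+u)\le c)=\EE\Psi_\theta(V(G'+u'))$.

\emph{i.} By (a), this expectation is at most $\EE\Psi_\theta(V(G'))$. The ratio
\[
\frac{\PP(|\zeta+\theta|\le r)}{\PP(|\zeta|\le r)}=e^{-\theta^2/2}\,\EE\bigl[\cosh\theta\zeta\bigm||\zeta|\le r\bigr]
\]
is nondecreasing in $r$. At $r=\bar c$ it decreases in $|\theta|$ and has negative second derivative at $\theta=0$. So $\Psi_\theta\le(1-\kappa\min\{1,\theta^2\})\Psi_0$, and \emph{i} follows.

For the other two parts we use $\Psi_\theta\le\Psi_0$. The function $\Psi_0$ is log-concave, and $-(\log\Psi_0)'\ge b:=2\varphi(\bar c)$ on $[0,c)$. Thus $\tilde\Psi(v)=e^{bv}\Psi_0(v)$ is log-concave, nonincreasing and at most one on $[0,\infty)$. With $\lambda=bw<1$ we obtain
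\[
\Psi_0(V)=e^{-\lambda s}L,\qquad L=e^{-b(V-ws)}\tilde\Psi(V).
\]
Here $L$ is even and log-concave, $0\le L\le1$, and $\EE L(G')\ge\beta_0$. Consequently
\begin{equation}\label{gl}
g(u)\ge\EE\bigl[(e^{-\lambda s}L)(G')\bigr]-\EE\bigl[(e^{-\lambda s}L)(G'+u')\bigr].
\end{equation}

\emph{ii.} Fix $t>0$. Weight the law of $G'$ by $\exp\{-ts(G'+u')^2\}$ and normalize it. For $u'=0$ this gives a centered Gaussian law. For general $u'$ the weight changes by the exponential of an affine functional, so we get a translate of that law.

Choose orthonormal coordinates in $\mathbb R^k$ in which $DG'$ has independent components, with variances $\sigma_i^2\le1$. The normalizing constant for $u'$, divided by the one for $0$, is $\prod_i\exp\{-t(Du')_i^2/(1+2t\sigma_i^2)\}$. Hence (a) gives
\begin{equation}\label{sq}
\EE\bigl[(e^{-ts^2}L)(G'+u')\bigr]\le\exp\Bigl\{-\frac{t\,s(u')^2}{1+2t}\Bigr\}\,\EE\bigl[(e^{-ts^2}L)(G')\bigr].
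\end{equation}
Insert in \eqref{gl} the classical identity
\[
e^{-\lambda s}=\frac{\lambda}{2\sqrt\pi}\int_0^\infty e^{-ts^2}\,t^{-3/2}e^{-\lambda^2/(4t)}\,dt .
\]
By \eqref{sq}, every $t$ contributes a nonnegative amount. Keeping only $1\le t\le2$, we get
\[
g(u)\ge\kappa\lambda\bigl(1-e^{-s(u')^2/3}\bigr)\EE\bigl[(e^{-2s^2}L)(G')\bigr].
\]
Since $\PP(s(G')^2>2/\beta_0)\le\beta_0/2$, the last expectation is at least $e^{-4/\beta_0}\beta_0/2$.

\emph{iii.} If $s(G')\le\eps$, then $s(G'+u')\ge2\eps$. By (a), $\EE L(G'+u')\le\EE L(G')$. So \eqref{gl} gives
\[
g(u)\ge(e^{-\lambda\eps}-e^{-2\lambda\eps})\EE L(G')-2\PP(s(G')>\eps).\qedhere
\]
\end{proof}

We next collect what the two constructions have in common.

\emph{They are distances.} Let $\mathcal C$ be the absolutely convex hull of the indicators of the boxes $[0,x]$. It is a Donsker class (\cite{vw}, Theorem 2.10.3). On $\mathcal M$, each of $|\xi(z)|$, $M_j(z')$, $m_j^{-1/2}S_j(z')$ and $O_J(z')$ is a supremum over a countable subset of $C\mathcal C$, with $C$ depending only on $d$. (In $O_J$ rational points suffice, by right continuity.) The same then holds for any combination of them with summable weights. So \eqref{U2} gives a distance with $N_U\le CT$.

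For \eqref{U1}, the seminorm $U(z')$ is generated by the finite sums
\[
\sum_j\sum_{R\in\mathcal D_j}b_{jR}\sqrt{p_j}\Bigl(\mathbf 1_R-h_*\int_Rh_*\,dP_0\Bigr),\qquad b_{jR}\in\mathbb Q,\quad\sum b_{jR}^2\le1 .
\]
This class is bounded by $2$, and it is Donsker by the central limit theorem in Hilbert space. Pairwise sums from two bounded Donsker classes form a bounded Donsker class. So \eqref{U1} also gives a distance.

\emph{Dyadic estimates.} By binary expansion, $[0,x^J]$ is a disjoint union of cells, at most one from each $\mathcal D_j$ with $|j|\le J$. Therefore
\begin{equation}\label{dy}
T(z)\le\sum_{|j|\le J}M_j(z)+O_J(z).
\end{equation}
Also $T(z)\le|\xi(z)|+T(z')$. Taking $J=1$ shows that $N_U\ge\kappa T$ in both constructions.

From now on $a\le1/2$ is small and $J=\lceil12\log_2(1/a)\rceil$. For $Y=G$ and for $Y=G'$, the variable $Y(R)$ has variance at most $P_0(R)$, and $\EE(Y(x)-Y(y))^2\le\sum_l|x_l-y_l|$. By Kolmogorov's continuity criterion, the H\"older norm of $Y$ of order $1/3$ is integrable. Thus
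\begin{equation}\label{mom}
\EE S_j(Y)^2\le1,\quad\PP(M_j(Y)>\eps)\le m_je^{-m_j\eps^2/2},\quad\EE O_J(Y)\le C2^{-J/3}\le Ca^4 .
\end{equation}

\emph{Reduction to a Gaussian problem.} Let $\tilde U\le U$ be a continuous seminorm on $\BB$ such that $\tilde N=N_{\tilde U}\ge\kappa T$. Take $0<\delta\le1$ and $c=c_\alpha+\delta$, where $c_\alpha$ belongs to $N_U$. Lemma \ref{l3} applies to $\tilde N$ with $\bar c=c_\alpha+1$ and $\beta_0=1-\alpha$, so its constant does not depend on $\tilde U$ or $\delta$. We claim that
\begin{equation}\label{low}
\Delta(a)\ge1-\alpha-\PP(\tilde N(G)\le c_\alpha+\delta)+\inf_{T(u)\ge a}g(u).
\end{equation}
Indeed, let $P_n\in\Upsilon_n(0,1,a)$. Passing to subsequences, we may assume that $T(P_n-P_0)$ converges. If the limit is positive, the power tends to one by (c). If it is zero, we use $N_U\ge\tilde N$ and \eqref{transfer} with $u_n=\sqrt n(P_n-P_0)$.

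Now let $T(u)\ge a$. By \eqref{dy}, one of the numbers $|\xi(u)|$, $O_J(u')$ and $\sum_{|j|\le J}M_j(u')$ is at least $a/3$. In the first case, Lemma \ref{l3}, \emph{i} gives $g(u)\ge\kappa a^2$. In the second, Lemma \ref{l3}, \emph{iii} with $s=O_J$, $w=J^{-2}$ and $\eps=a/9$, together with \eqref{mom}, gives $g(u)\ge\kappa aJ^{-2}-Ca^3\ge a^2$. It remains to treat the case
\begin{equation}\label{case}
\sum_{|j|\le J}M_j(u')\ge a/3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}, ii]
It suffices to obtain $\Delta(a)\ge\kappa(\alpha)a^2\omega(a)$ for strictly positive $\omega$. Indeed, \eqref{int} forces $\omega(0+)=0$. If $b_k\downarrow0$ fast enough, then by dominated convergence $\tilde\omega(a)=a+\sum_k\omega(\min\{a,b_k\})$ is finite and satisfies \eqref{int}. It is positive and nondecreasing, and $\tilde\omega\ge k\omega$ on $(0,b_k]$. So we may replace $\omega$ with $\tilde\omega$.

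Put $\omega_l=\omega(2^{-l/26})$. By \eqref{int}, $\Sigma=\sum_{l\ge1}l^{2d-1}\omega_l$ is finite. Define
\begin{equation}\label{pj}
p_j=\Sigma^{-1}\sum_{l>|j|}l^{d-1}\omega_l .
\end{equation}
There are $l^d$ indices with $|j|<l$, so $\sum p_j=1$. Since $2J\le26\log_2(1/a)$, we have $\omega_l\ge\omega(a)$ for $l\le2J$. The terms with $J<l\le2J$ show that $p_j\ge\Sigma^{-1}J^d\omega(a)$ for $|j|\le J$. Hence
\[
\sum_{|j|\le J}p_j^{-1}\le2^d\Sigma/\omega(a).
\]
For $r\ge J$ take $\tilde U=(\sum_{|j|\le r}p_jS_j^2)^{1/2}$. In case \eqref{case}, the Cauchy--Schwarz inequality and $M_j\le S_j$ give $\tilde U(u')^2\ge\kappa a^2\omega(a)$. By \eqref{mom}, Lemma \ref{l3}, \emph{ii} applies with $s=\tilde U$ and $w=1$.

So the infimum in \eqref{low} is at least $\kappa a^2\omega(a)$, uniformly in $r$ and $\delta$. As $r\to\infty$, the probability in \eqref{low} decreases to $H(c_\alpha+\delta)$. Letting $\delta\to0$ completes the proof.
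\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}, ii]
Here $U$ is continuous on $\BB$, and we take $\tilde U=U$. In case \eqref{case} there is $j$ with $|j|\le J$ and $M_j(u')\ge3\eps$, where $\eps=a(J+1)^{-d}/9$. Note that $q_j\ge(J+1)^{-2d}$ and $m_j\le e^{dJ}$.

If $m_j\eps^2\ge(2d+1)J$, then $\PP(M_j(G')>\eps)\le e^{-J/2}\le a^6$ by \eqref{mom}. Lemma \ref{l3}, \emph{iii} with $s=M_j$ and $w=q_j$ gives $g(u)\ge\kappa q_j\eps-2a^6\ge a^2$.

Otherwise $m_j^{-1/2}\ge\kappa\eps J^{-1/2}$. Lemma \ref{l3}, \emph{ii} with $s=S_j$ and $w=q_jm_j^{-1/2}$ gives
\[
g(u)\ge\kappa q_j\eps^3J^{-1/2}\ge\kappa a^3J^{-5d-1/2}.
\]
Now let $\delta\to0$ in \eqref{low}.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Fix $h_0\in\LL$ whose distribution function equals one at some point of $[e_1,e_2]^d$, and put $h=ah_0$. Consider the equal mixture of the laws of the sample under the densities $1\pm n^{-1/2}h$. Its chi-squared divergence from $P_0^n$ is
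\[
\tfrac12\bigl((1+\|h\|^2/n)^n+(1-\|h\|^2/n)^n\bigr)-1\le\cosh(\|h\|^2)-1\le Ca^4 .
\]
So the average of the two powers exceeds the type I error probability by at most $Ca^2$. This is the upper bound.

For the construction we need a standard estimate. Let $x_k$ be the upper $\alpha$-quantile of $\chi^2_k$. Then, uniformly in $k\ge1$ and in the noncentrality $\lambda$,
\begin{equation}\label{chi}
\PP(\chi_k^2(\lambda)>x_k)-\alpha\ge\kappa\min\{1,\lambda k^{-1/2}\}.
\end{equation}
To see this, write $\chi_k^2(\lambda)$ as $\chi^2_{k+2\nu}$, where $\nu$ is Poisson with mean $\lambda/2$. The difference $\PP(\chi^2_{l+2}>x_k)-\PP(\chi^2_l>x_k)$ is twice the density of $\chi^2_{l+2}$ at $x_k=k+O(\sqrt k)$. By the local limit theorem it is at least $\kappa k^{-1/2}$ for $k\le l\le k+2\sqrt k$. So the left side of \eqref{chi} is at least
\[
\kappa\,\EE\min\{1,\nu k^{-1/2}\}\ge\kappa\bigl(1-\EE e^{-\nu/\sqrt k}\bigr)\ge\kappa\bigl(1-e^{-\lambda/(4\sqrt k)}\bigr).
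\]

Choose a seminorm $s$ at random, independently of the sample. The seminorms $S_j$, $j\ne0$, and $O_l$, $l\ge1$, have probabilities proportional to $q_j$ and $l^{-2}$ respectively. Let $c(s)$ be the upper $\alpha$-quantile of $s(G)$. Reject if
\[
\sqrt n\,s(\hat P_n-P_0)>c(s)\quad\text{or}\quad T(\hat P_n-P_0)>n^{-1/4}.
\]
The asymptotic level is $\alpha$.

Let $P_n\in\Upsilon_n(0,1,a)$ and $u_n=\sqrt n(P_n-P_0)$. By (c) and the second rejection rule, it suffices to consider subsequences with $T(P_n-P_0)\to0$. For each fixed $s$, the upper limit of the type II error probability is then at most $1-\alpha$, by \eqref{transfer} and (a). By Fatou's lemma, it is enough to find one $s$ whose gain, multiplied by its probability, is at least $\kappa a^2$.

We have $M_0(u_n)=0$ and $\sum q_j<\infty$. So by \eqref{dy}, along a further subsequence, either $O_J(u_n)\ge a/2$, or $M_j(u_n)\ge\kappa q_ja$ for one fixed $j$ with $0<|j|\le J$.

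In the first case $c(O_J)\le Ca^4$ by \eqref{mom}. By \eqref{transfer}, the test with $s=O_J$ accepts with limiting probability at most $\PP(O_J(G)\ge a/4)\le Ca^3$. It therefore contributes at least $\kappa J^{-2}\ge a^2$.

In the second case $m_jS_j(G+u_n)^2$ is noncentral chi-squared, with $m_j-1$ degrees of freedom and noncentrality at least $\kappa m_jq_j^2a^2$. We use \eqref{transfer}, monotonicity in the noncentrality, and \eqref{chi}, and let $\delta\to0$. The contribution of $s=S_j$ is then at least
\[
\kappa q_j\min\{1,m_j^{1/2}q_j^2a^2\}\ge\kappa\min\{J^{-2d},a^2\},
\]
because $\inf_jm_j^{1/2}q_j^3>0$. For small $a$ the right side is $\kappa a^2$. \qed

\subsection{Proof of Theorem \ref{t4} and Proposition \ref{p1}}

Since $\mathcal F$ is bounded, $\XX$ is separable and contains $P-P_0$ for every $P\ll P_0$. By (b), it is the support of the law $\gamma$ of $G$. Put $c=c_\alpha$ and $B=\{x\in\XX:N(x)\le c\}$.

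\begin{lemma}\label{l4}
Let $A\subset\XX$ be closed and convex, with $(A-A)/2\subset B$ and $\gamma(A)\ge\gamma(B)$. Then $B\subset A$.
\end{lemma}

\begin{proof}
We follow the usual transport proof of the Pr\'ekopa--Leindler inequality and keep the Gaussian remainder. Take $\ell\in\XX^*$ with $\EE\ell(G)^2=1$. Write $G=\ell(G)x_0+Y$, where $x_0\in\XX$ and $Y$ is independent of $\ell(G)$. For a closed set $D$ put $f_D(s)=\varphi(s)\PP(sx_0+Y\in D)$. By (b), $f_A$ and $f_{-A}$ are log-concave, and
\[
f_B((s+t)/2)\ge e^{(s-t)^2/8}\bigl(f_A(s)f_{-A}(t)\bigr)^{1/2}.
\]
Let $s(y)$ and $t(y)$, $0<y<1$, be the quantile functions of the densities $f_A/\gamma(A)$ and $f_{-A}/\gamma(A)$. They are continuously differentiable, and $f_A(s)\dot s=f_{-A}(t)\dot t=\gamma(A)$. Since $(\dot s+\dot t)/2\ge(\dot s\dot t)^{1/2}$,
\[
\gamma(B)\ge\int_0^1f_B\Bigl(\frac{s+t}2\Bigr)\frac{\dot s+\dot t}2\,dy\ge\gamma(A)\int_0^1e^{(s-t)^2/8}\,dy .
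\]
Hence $s=t$. So every $\ell\in\XX^*$ has the same law under $\gamma(\cdot\,|\,A)$ and $\gamma(\cdot\,|-A)$, and these measures coincide.

It follows that $\gamma(A\cap(-A))=\gamma(A)\ge\gamma(B)$. As $A\cap(-A)\subset B$, we get $\gamma(B\setminus A)=0$. The open set $\operatorname{int}B\setminus A$ is therefore empty. Since $A$ is closed, $B\subset A$.
\end{proof}

By convexity and symmetry of the unit ball, a hidden sequence $v_k$ satisfies
\begin{equation}\label{hid}
\limsup_kN(x\pm rv_k)\le\max\{N(x),r\},\qquad x\in\XX,\ r>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t4}]
Suppose that the sets are not $\alpha$-uniformly consistent. Then, along a subsequence, there are alternatives $P_n$ in them whose type II error probabilities have a limit at least $1-\alpha$. Put $u_n=\sqrt n(P_n-P_0)$. By assumption A, $N(u_n)$ is bounded.

The functions $x\mapsto N(x+u_n)$ are $1$-Lipschitz and $\XX$ is separable. So along a further subsequence they converge pointwise to a continuous convex function $\tau$. By assumption A, $N(Z_n+u_n)$ converges in law to $\tau(G)$. Thus $\gamma\{\tau\le c\}\ge1-\alpha=\gamma(B)$.

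Since $N(x-y)\le\tau(x)+\tau(y)$, Lemma \ref{l4} applies to the set $\{\tau\le c\}$. It gives $\tau\le c$ on $B$, which means that $u_n/c$ is hidden. Hence $a\le\rho c$.

Conversely, let $a<\rho c$. Choose $0<r<c$ and a hidden sequence $v_k$ with $\inf_krN(v_k)>a$. By density we may take $v_k\in\LL$. Let $k(n)\to\infty$ so slowly that $1+n^{-1/2}rv_{k(n)}$ is a density for large $n$. By \eqref{hid}, almost surely on $\{N(G)<c\}$ we have $\limsup N(G+rv_{k(n)})<c$. By assumption A, the lower limit of the type II error probability at these densities is at least $\PP(N(G)<c)=1-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
\emph{i.} We adapt the argument given in \cite{all} for $\rho=1$. If $\rho>0$, there is a hidden sequence with $\inf N(v_k)>0$. Using \eqref{hid}, choose $k_1<k_2<\dots$ so that $N(\sum_{i\le m}\pm v_{k_i})\le2-2^{-m}$ for all $m$ and all signs. The series $\sum v_{k_i}$ is weakly unconditionally Cauchy and does not converge. By the Bessaga--Pe\l czy\'nski theorem \cite{bp}, a Banach space with such a series contains $c_0$. The spaces $\mathbb L_p$, $1\le p<\infty$, are weakly sequentially complete and so do not contain $c_0$.

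\emph{ii.} Here $\XX$ consists of the continuous functions vanishing at $0$ and $1$. Put $t=1/\lambda-1\le1$ and let $v_k$ be hidden. Taking for $x$ a tent of height $\pm1$ at a point $y_0\in(0,1)$ shows that $v_k(y_0)\to0$.

After changing signs and passing to a subsequence, we may assume that $T(v_k)=v_k(y_k)$ tends to its upper limit $t_1$, and that $y_k\to y$. Take for $x$ a tent of height $-1$ at $y_0\ne y$ that vanishes near $y$. This gives $\lambda(1+t_1)\le1$, that is, $t_1\le t$. Since $N\le2\lambda T$, we get $\rho\le2\lambda t=2(1-\lambda)$.

Conversely, let $v_k\in\XX$ have range $[-t,t]$ and support in $[0,1/k]$. Then $N(v_k)=2\lambda t$. Also $\sup(x+v_k)\to\max\{\sup x,t\}$ and $\inf(x+v_k)\to\min\{\inf x,-t\}$. If $N(x)\le1$, both limits are at most one in absolute value. Their difference is at most $\max\{\sup x-\inf x,1+t\}\le1/\lambda$. So $v_k$ is hidden.
\end{proof}

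\end{document}
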